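\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\lin}{\ell_{\mathrm{in}}}
\newcommand{\kw}[1]{\;\textbf{#1}\;}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{\emph{#1}}}

\title{Soundness of Modular Size-Change Rules for Almost-Sure Termination Is Decidable for Integer Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

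\begin{document}
\maketitle

\begin{abstract}
Reading the inequalities of a classical termination rule in expectation gives a candidate rule for almost-sure termination. Huang, Fu, Chatterjee and Goharshady showed that even a carefully designed candidate can be unsound. We study all candidates of size-change form. Such a rule has finitely many variants, each premise bounds the expected next value of a variant by the current value of a variant, and the loop body is assumed to terminate almost surely. The pattern of inequalities is arbitrary.

For non-negative integer variants, we prove that every unsound rule has a finite-state counterexample and that soundness is EXPTIME-complete. Exactly the same rules are sound when the variants may become negative inside the body, provided that each step that can produce a negative value is either pathwise non-increasing, or has bounded differences and uniformly negative drift. For non-negative real variants, we prove that soundness is undecidable, even among the rules that are sound for integers.
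\end{abstract}

\section{Introduction}

\paragraph{Almost-sure termination.}
A probabilistic program is almost-surely (a.s.) terminating if it halts with probability~1 under every scheduler. Most proof methods for this property adapt a classical one, replacing a variant that decreases by a variant that decreases in expectation~\cite{CS13,FH15,ACN18}.

\paragraph{Modular rules.}
A modular rule derives termination of a loop from termination of its body and a side condition. Ferrer Fioriti and Hermanns~\cite{FH15} adapted the Floyd--Hoare variant rule in this way, taking care of integrability. Huang et al.~\cite{HFCG19} refuted the resulting FHV-rule. They repaired it through descent supermartingales (DSMs), and asked which other modular rules are sound.

\paragraph{The soundness problem.}
Without probability, there is a general answer for rules that compare finitely many variants before and after each statement. The size-change principle~\cite{LJB01} says exactly which of them imply termination, and the criterion is decidable. Probabilistic rules have instead been proved or refuted one at a time. An obstacle to a general answer is that a program can escape termination by taking smaller and smaller risks, as the counterexample in~\cite{HFCG19} does. No finite Markov chain behaves in this way.

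\paragraph{Our contributions.}
We consider modular rules whose premises are size-change inequalities in expectation, with any number of variants and any pattern of inequalities.
\begin{enumerate}
\item First, we characterize the rules that are sound for non-negative integer variants. A rule is unsound exactly when it has a finite witness, which we call a \emph{trap} (Theorem~\ref{thm:main}). A rule without a trap stays sound when expected decrease is relaxed to mere fluctuation, and when variants go negative inside the body along DSM-like or non-increasing steps.
\item Second, we show that soundness for integer variants is EXPTIME-complete, and decidable in polynomial time for any fixed number of variants (Theorem~\ref{thm:exp}). For an unsound rule, the procedure produces a non-terminating program that satisfies the premises.
\item Third, we treat rules that, like the DSM rule, demand bounded differences and strict descent in every premise. Their soundness is decidable in polynomial time, also for real variants (Proposition~\ref{prop:dsm}).
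\item Finally, we show that soundness for non-negative real variants is undecidable, even among rules that are sound for integer variants (Theorem~\ref{thm:real}).
\end{enumerate}

\section{Preliminaries}

\subsection{Martingales}

Let $\N=\{0,1,2,\dots\}$. We use the following facts about a filtration $(\F_t)_{t\in\N}$; see~\cite{Wil91}.
\begin{itemize}
\item[(M1)] A non-negative supermartingale $(Y_t)_{t\ge s}$ converges a.s.\ to a finite limit, and $\PP(\sup_t Y_t\ge1\mid\F_s)\le Y_s$.
\item[(M2)] If $D_t\in\F_{t+1}$ for all $t$, then a.s.\ infinitely many $D_t$ occur iff $\sum_t\PP(D_t\mid\F_t)=\infty$.
\item[(M3)] If $E\in\sigma(\bigcup_t\F_t)$, then $\PP(E\mid\F_t)\to1$ a.s.\ on $E$.
\item[(M4)] A supermartingale with uniformly bounded differences satisfies $\limsup_t Y_t/t\le0$ a.s.
\end{itemize}
We evaluate $\EE[Y\mid\F_t]$ only where $Y$ has a finite $\F_t$-measurable lower bound, so it is always defined. A supermartingale may start from any finite $\F_s$-measurable value, since one can restrict to the events $\{|Y_s|\le m\}$.

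\subsection{Programs}

We use the language of~\cite{HFCG19}. It has integer variables, freely chosen arithmetic operations, sampling from discrete distributions, while loops, and conditional, probabilistic and non-deterministic branching. A \emph{configuration} consists of a label and a valuation. Non-determinism is resolved by a history-dependent scheduler. We write $\mathrm{Tm}(P)$ if $P$ terminates a.s.\ from every valuation under every scheduler.

\section{Problem Statement}

\begin{definition}[Rules]
A \emph{rule} $\Gamma=(Q,V,A,H)$ consists of finite sets of \emph{locations} $Q$, \emph{variants} $V$ and \emph{commands} $A$, and a set $H\subseteq A$ of \emph{head} commands. Each command $a$ has a source $\src(a)\in Q$, a target $\tgt(a)\in Q$ and a set of \emph{arcs}. For each $(x,y)\in V^2$ it has at most one arc, either \emph{weak}, written $x\to y$, or \emph{strict}, written $x\Rightarrow y$.
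\end{definition}

A command is a kind of program fragment, and a head command begins an iteration of the loop. An arc from $x$ to $y$ compares $y$ after the fragment with $x$ before it.

\begin{definition}[Executions]
An \emph{execution} of $\Gamma$ consists of a filtered probability space, a stopping time $T\le\infty$, and adapted processes $X_t\in\R^V$ and $a_t\in A\cup\{\bot\}$. We require that $a_t=\bot$ iff $t\ge T$, and that $\tgt(a_t)=\src(a_{t+1})$ when $t+1<T$. A run \emph{diverges} if $a_t\in H$ for infinitely many $t$.
\end{definition}

\paragraph{Readings of the arcs.}
For an arc of a command $a$ from $x$ to $y$, put
\[\Delta=X_{t+1}(y)-X_t(x).\]
Conditions on the arc are imposed for every $t$, a.s.\ on $\{a_t=a\}$.

An \emph{$\R_+$-execution} has $X_t\ge0$ for all $t$ and, for some constant $\epsilon>0$, satisfies
\begin{equation}\label{eq:arc}
\EE[\Delta\mid\F_t]\le0\ \text{ on weak arcs},\qquad
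\EE[\Delta\mid\F_t]\le-\epsilon\ \text{ on strict arcs}.
\end{equation}
An \emph{$\N$-execution} is an integer-valued $\R_+$-execution.

A \emph{$\Z$-execution} is integer-valued and has $X_t\ge0$ in all coordinates whenever $a_t\in H$. In addition, there are constants $\epsilon,b>0$ such that each arc satisfies at least one of the following, where the choice may depend on the history:
\begin{itemize}
\item[(Z1)] $\PP(X_{t+1}(y)\ge0\mid\F_t)=1$ and $\EE[\Delta\mid\F_t]\le0$;
\item[(Z2)] $\PP(|\Delta|\le b\mid\F_t)=1$ and $\EE[\Delta\mid\F_t]\le-\epsilon$;
\item[(Z3)] $\PP(\Delta\le0\mid\F_t)=1$.
\end{itemize}
Finally, there is a function $\theta:\Z\to(0,1]$ such that each strict arc also satisfies
\begin{itemize}
\item[(Z4)] $\PP(\Delta\ne0\mid\F_t)\ge\theta(X_t(x))$.
\end{itemize}

\begin{definition}[Soundness]
For $\mathbb{D}\in\{\N,\Z,\R_+\}$, a rule is \emph{$\mathbb{D}$-sound} if each of its $\mathbb{D}$-executions diverges with probability~0.
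\end{definition}

\paragraph{Modular verification.}
Let $P=\kw{while}G\kw{do}P'\kw{od}$ have initial label $\lin$. Choose \emph{cut labels} that include $\lin$ and meet every cycle of the control flow graph. We observe a run at its visits to cut labels, and let $T$ be the first observation at $\lin$ with $G$ false. An \emph{annotation} assigns a vector in $\R^V$ to each observed configuration and a command to each non-final one, using head commands at $\lin$.

The \emph{side condition} of $\Gamma$ is that some annotation yields a $\mathbb{D}$-execution for every initial valuation and scheduler. It can be checked arc by arc on the loop-free fragments between cut labels. If $\mathrm{Tm}(P')$ holds, then almost every non-terminating run of $P$ diverges. Every $\mathbb{D}$-sound rule therefore gives the inference
\begin{equation}\label{eq:modular}
\text{side condition}\ \wedge\ \mathrm{Tm}(P')\quad\Longrightarrow\quad\mathrm{Tm}(P).
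\end{equation}
For $\mathbb{D}\in\{\N,\Z\}$, Theorem~\ref{thm:main} shows that \eqref{eq:modular} fails for every other rule. Our problem is to decide whether a given rule is sound.

\begin{remark}
Variants with values in $\frac1m\Z$ become integer after scaling. The integer readings thus apply to all linear and polynomial templates with rational coefficients over integer program variables.
\end{remark}

\section{Previous Approaches and a Counterexample}\label{sec:previous}

\paragraph{One variant.}
Let $\Gamma_1$ have one location, a head command with the arc $x\Rightarrow x$, and another command with the arc $x\to x$. This is the pattern of the classical variant rule. The FHV-rule allows steps with bounded differences and zero drift even when $x$ is negative, and Huang et al.\ showed that this is unsound. Their DSM rule requires (Z2) at every step. For an integer variant, the rule of McIver et al.~\cite{MMKK18} gives (Z1) and (Z4). The $\Z$-reading lets these kinds of steps be mixed.

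\begin{example}\label{ex:mixed}
Let $r$ be uniform on $\{-1,1\}$, and let $r'\in\{-1,1\}$ have mean $-1/2$. Consider
\[
\begin{array}{l}
\kw{while}x\ge1\kw{do}\\
\qquad x:=x+r;\ y:=z;\\
\qquad\kw{while}y\ge0\kw{do}y:=y+r;\ x:=x+r'\kw{od};\\
\qquad z:=2z\\
\kw{od}
\end{array}
\]
Cut at the two loop heads and use the variant $x$. The fragment from the outer head satisfies (Z1) and (Z4). An inner iteration satisfies (Z2), and the return to the outer head satisfies (Z3). So we have a $\Z$-execution of $\Gamma_1$. For $z\ge0$ the variant is unbounded below. For $z<0$ the outer loop is a symmetric random walk.
\end{example}

\paragraph{Several variants.}
The lexicographic rule of~\cite{ACN18} has head commands $c_1,\dots,c_n$, where $c_j$ has the arcs $x_j\Rightarrow x_j$ and $x_i\to x_i$ for $i<j$. It is $\R_+$-sound. Other classically valid patterns fail for a reason that involves neither integrability nor negativity.

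\begin{example}[A counterexample with two variants]\label{ex:max}
Take two head commands, one with arcs $x\Rightarrow x$, $x\Rightarrow y$ and one with arcs $y\Rightarrow x$, $y\Rightarrow y$. Without probability, each decreases $\max(x,y)$. Now start at $(2,0)$ and repeatedly set $(x,y)$ to $(2,0)$ or $(0,2)$ by a fair coin. Both new values have mean $1$. The first command describes the step from $(2,0)$, and the second describes the step from $(0,2)$. All values are bounded and non-negative, all arcs are strict, and every run diverges.
\end{example}

\section{A Characterization of the Sound Rules}

A \emph{graph over $\Gamma$} is a finite strongly connected directed graph in which each node $u$ has a successor and carries a command $a(u)$. We require $\tgt(a(u))=\src(a(u'))$ for every edge $(u,u')$, and at least one \emph{head node}, that is, a node with $a(u)\in H$. A \emph{cell} is a pair $(u,x)$ of a node and a variant.

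\begin{definition}[Traps]
A \emph{trap} is a graph over $\Gamma$ with a rank $\rho(u,x)\in\N$ for each cell, such that for each node $u$, each arc of $a(u)$ from $x$ to $y$ satisfies at least one of:
\begin{itemize}
\item[(T1)] $\rho(u',y)<\rho(u,x)$ for some successor $u'$ of $u$;
\item[(T2)] the arc is weak and $\rho(u',y)\le\rho(u,x)$ for all successors $u'$ of $u$.
\end{itemize}
\end{definition}

\begin{theorem}[Finite counterexamples]\label{thm:main}
For every rule $\Gamma$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma$ is $\Z$-sound;
\item[(ii)] $\Gamma$ is $\N$-sound;
\item[(iii)] $\Gamma$ has no trap.
\end{enumerate}
If $\Gamma$ has a trap, then \eqref{eq:modular} fails for a finite-state program without non-determinism, annotated with bounded non-negative integer variants.
\end{theorem}

The two states of Example~\ref{ex:max}, with their values as ranks, form a trap. The rule $\Gamma_1$ has none. Indeed, a node of least rank cannot satisfy (T1), so its successors also have least rank. The rank is then constant, and the strict arc of a head node satisfies neither condition. Hence the program of Example~\ref{ex:mixed}, whose body terminates a.s., terminates a.s.

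\subsection{From a Trap to a Program}

\begin{lemma}\label{lem:chain}
Given a trap, let $(u_t)$ be the Markov chain that moves to a uniformly chosen successor. There are numbers $X(u,x)\in\N$ such that $a_t=a(u_t)$ and $X_t=X(u_t,\cdot)$ form an $\N$-execution with $\epsilon=1$, from every initial node. It diverges a.s.
\end{lemma}

\begin{proof}
Let $D$ be the largest out-degree and $M$ the largest rank. Put
\[X(u,x)=(2D)^M-(2D)^{M-\rho(u,x)}.\]
This is increasing in the rank, so an arc with (T2) has $\Delta\le0$. For an arc with (T1), let $k=\rho(u,x)$. The average of $(2D)^{M-\rho(u',y)}$ over the successors is at least
\[\tfrac1D(2D)^{M-k+1}\ge(2D)^{M-k}+1,\]
so $\Delta$ has mean at most $-1$. The chain is finite and irreducible, so it visits a head node infinitely often a.s.
\end{proof}

To obtain a program, number the nodes and let $r$ be uniform on $\{0,\dots,D!-1\}$. Let $\mathit{next}(u,r)$ be the successor of $u$ with index $r\bmod\deg(u)$, or $u$ itself if $u$ is not a node. Consider
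\[
\begin{array}{l}
\kw{while}u\text{ is a head node}\kw{do}\\
\qquad u:=\mathit{next}(u,r);\\
\qquad\kw{while}u\text{ is a non-head node}\kw{do}u:=\mathit{next}(u,r)\kw{od}\\
\kw{od}
\end{array}
\]
Its body terminates a.s.\ from every valuation. Cutting at $\lin$ and at the inner assignment gives the execution of Lemma~\ref{lem:chain}. From a head node the program never terminates.

\subsection{From an Execution to a Trap}

We first remove signs by a change of scale. Its exponential part is a standard device in drift analysis~\cite{Haj82}.

\begin{lemma}\label{lem:scale}
For every $\Z$-execution there is a strictly increasing, unbounded function $\varphi:\Z\to(0,\infty)$ with $\varphi(0)=1$ such that each arc of $a_t$ from $x$ to $y$ satisfies
\begin{equation}\label{eq:phi}
\EE[\varphi(X_{t+1}(y))\mid\F_t]\le\varphi(X_t(x)).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\lambda>0$ with $\lambda b^2e^{\lambda b}\le2\epsilon$. For real $k$, let $\varphi(k)=e^{\lambda k}$ if $k\le0$ and $\varphi(k)=1+\lambda k$ if $k\ge0$. Under (Z1) both values lie in $[0,\infty)$, where $\varphi$ is affine. Under (Z3) monotonicity suffices.

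For (Z2), note that $\varphi'(k)=\lambda\min(1,e^{\lambda k})$ is Lipschitz, and $\varphi''(k+h)\le\lambda e^{\lambda b}\varphi'(k)$ for almost every $h\in[-b,b]$. Taylor's formula at $k=X_t(x)$ gives
\[
\EE[\varphi(k+\Delta)\mid\F_t]\le\varphi(k)+\varphi'(k)\bigl(-\epsilon+\tfrac12\lambda b^2e^{\lambda b}\bigr)\le\varphi(k).\qedhere
\]
\end{proof}

\paragraph{Closed sets.}
A set $B$ of cells is \emph{closed} if for every $(u,x)\in B$ there is an arc of $a(u)$ from $x$ to some $y$ such that $(u',y)\in B$ for all successors $u'$ of $u$. Thus a set $B$ that is not closed has a \emph{removable} cell $(u,x)$: for each arc of $a(u)$ from $x$ to any $y$, some successor $u'$ has $(u',y)\notin B$.

\paragraph{Tokens.}
Let $B$ be closed, and fix a witnessing arc for each of its cells. Let $(u_t)$ be an adapted sequence with $a_t=a(u_t)$ whenever $u_t$ is a node. Given a time $s$ and $(u,x)\in B$, we define a \emph{token} on the event $\{u_s=u\}$, starting at $x_s=x$. It is \emph{active} at time $t$ if $u_s,\dots,u_t$ is a path of the graph. In that case $(u_t,x_t)\in B$ by induction, and we let $x_{t+1}$ be the target of the witnessing arc.

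The variant $x_{t+1}$ is $\F_t$-measurable, so \eqref{eq:phi} applies to it. Hence $Y_t=\varphi(X_t(x_t))$, stopped at the first inactive time, is a non-negative supermartingale.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $\N$-execution is a $\Z$-execution. It satisfies (Z1), and a strict arc with $X_t(x)=k$ has $\epsilon\le k\,\PP(\Delta<0\mid\F_t)$, which gives (Z4). So (i) implies (ii). Lemma~\ref{lem:chain} shows that (ii) implies (iii), and the program following it proves the last assertion. It remains to build a trap from a $\Z$-execution that diverges with positive probability. Fix $\varphi$ as in Lemma~\ref{lem:scale}.

\smallskip\noindent\emph{Step 1: choosing a finite graph.}
Call an integer $k$ \emph{persistent} on a run if, at every sufficiently late time, some variant has value $k$. The variant may change with time. A run has at most $|V|$ persistent integers, because any finite set of them is eventually present simultaneously. Hence there is $K\ge1$ such that, with positive probability, the run diverges and all its persistent integers are below $K$.

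Let $u_t$ be the pair consisting of $a_t$ and the vector $X_t$ clipped coordinatewise to $[-1,K]$. It ranges over a finite set. So there are a time $t_0$ and a set $C$ of pairs such that the following event $E$ has positive probability:
\begin{itemize}
\item the run diverges, and all its persistent integers are below $K$;
\item $(u_t,u_{t+1})\in C$ for all $t\ge t_0$, and each pair in $C$ occurs infinitely often.
\end{itemize}
Any run in $E$ shows that $C$ is the edge set of a graph over $\Gamma$. Write $v(u,x)$ for the clipped value of $x$ in the node $u$. Call a cell \emph{negative} if $v=-1$, \emph{low} if $0\le v<K$, and \emph{high} if $v=K$.

\smallskip\noindent\emph{Step 2: arcs from low cells.}
Let $(u,x)$ be low, with $v(u,x)=k$, and take an arc of $a(u)$ from $x$ to $y$. Suppose that no successor has $v(u',y)<k$. We claim that the arc is weak and all successors have $v(u',y)=k$. Put
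\[
D_t=\{u_t=u,\ X_{t+1}(y)<k\},\qquad I_t=\{u_t=u,\ X_{t+1}(y)>k\}.
\]
On $E$, no $D_t$ with $t\ge t_0$ occurs. By (M2), $\sum_t\PP(D_t\mid\F_t)<\infty$ a.s.\ on $E$. When $u_t=u$ we have $X_t(x)=k$ exactly, so \eqref{eq:phi} yields
\[
\bigl(\varphi(k+1)-\varphi(k)\bigr)\,\PP(I_t\mid\F_t)\le\varphi(k)\,\PP(D_t\mid\F_t).
\]
When $u_t\ne u$, both sides vanish. Thus $\sum_t\PP(I_t\mid\F_t)<\infty$ a.s.\ on $E$, and by (M2) only finitely many $I_t$ occur there. Every edge is taken infinitely often on $E$, so no successor has $v(u',y)>k$.

If the arc were strict, (Z4) would give $\PP(D_t\cup I_t\mid\F_t)\ge\theta(k)$ at each of the infinitely many visits to $u$. This contradicts the convergence of the two sums, and the claim follows.

\smallskip\noindent\emph{Step 3: no closed set contains a negative cell.}
Suppose a closed set contains a negative cell $(u,x)$. For $s\ge t_0$, start a token there on $\{u_s=u\}$. Then $Y_s\le\varphi(-1)<1$. On $E$ the token stays active forever, and $Y_t\ge\varphi(0)=1$ at each later time with $a_t\in H$. By (M1),
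\[\PP(E\mid\F_s)\le\varphi(-1)\qquad\text{a.s.\ on }\{u_s=u\}.\]
On $E$ this happens for infinitely many $s$, contrary to (M3).

\smallskip\noindent\emph{Step 4: no non-empty closed set consists of high cells.}
Suppose such a set exists, and take a cell $(u,x)$ in it. Choose $s\ge t_0$ such that $E\cap\{u_s=u\}$ has positive probability, and start a token. On this event the token stays active, so $Y_t\in\{\varphi(K),\varphi(K+1),\dots\}$ for all $t\ge s$. This set has no accumulation point, and $Y_t$ converges a.s.\ by (M1). So $X_t(x_t)$ is eventually equal to some integer $k\ge K$. This integer is persistent, contrary to the definition of $E$.

\smallskip\noindent\emph{Step 5: assigning ranks.}
Start with the set of all cells and delete them in three phases.
\begin{enumerate}
\item Delete removable cells one at a time until the remaining set is closed. By Step~3, no negative cell remains.
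\item For $k=0,\dots,K-1$ in turn, delete all remaining cells of value $k$ in a single stage.
\item Delete removable cells one at a time. Only high cells remain, so by Step~4 this continues until no cell is left.
\end{enumerate}
Let $\rho(u,x)$ be the stage at which $(u,x)$ is deleted. All arcs from a cell deleted in the first or third phase satisfy (T1), by the definition of a removable cell.

Now take an arc to $y$ from a cell of value $k$ deleted in the second phase. If some successor has $v(u',y)<k$, then $(u',y)$ was deleted earlier, and (T1) holds. Otherwise, by Step~2, the arc is weak and all the cells $(u',y)$ have value $k$. They are deleted at the same stage or earlier, so (T2) holds. We have built a trap.
\end{proof}

\begin{remark}[Scope]
The program built from a trap has bounded variants. So an $\N$-unsound rule cannot be repaired by adding integrability or difference-boundedness premises. In the other direction, (Z2) cannot be relaxed to $\epsilon=0$. The rule $\Gamma_1$ has no trap, but the counterexample of~\cite{HFCG19} would then be one of its executions, with the variant $x$ at $\lin$ and $x-1$ inside the body.
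\end{remark}

\section{The Algorithm for Deciding Soundness}

\begin{theorem}\label{thm:exp}
Deciding $\N$-soundness, equivalently $\Z$-soundness, is EXPTIME-complete. For a rule $\Gamma$ with $n\ge2$ variants it takes time $|\Gamma|^{O(n)}2^{O(n^3)}$. If $\Gamma$ is unsound, the procedure returns a trap with at most $|Q|\cdot2^{O(n\log n)}$ nodes.
\end{theorem}

\subsection{The Upper Bound}

\paragraph{The game.}
Add a fresh variant $z$, with the arc $z\Rightarrow z$ in every non-head command and no other arcs. Two players, Refuter and Prover, play on the enlarged rule. Refuter picks the initial location. A round at location $q$ goes as follows.
\begin{enumerate}
\item Refuter picks a command $a$ with source $q$ and a set $W$ of its weak arcs. He loses if there is no such command.
\item Prover either passes or picks an arc $e\notin W$ of $a$.
\item The round \emph{outputs} the arcs of $W$ as weak arcs and $e$, if chosen, as a strict arc. Play moves to $\tgt(a)$.
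\end{enumerate}
A \emph{thread} is a path that starts in any round and follows one output arc in each consecutive round. Refuter wins an infinite play if no thread contains infinitely many strict arcs.

\begin{lemma}\label{lem:game}
If $\Gamma$ has a trap, Refuter wins. Conversely, a winning strategy with $m$ states, each determining the current location, gives a trap with at most $m$ nodes.
\end{lemma}

\begin{proof}
Extend a trap by letting $\rho(u,z)$ be the distance from $u$ to a head node. Then $z\Rightarrow z$ satisfies (T1). Refuter maintains a node $u$. He plays $a(u)$ and the set $W$ of arcs satisfying (T2). If Prover picks $e$, he moves to a successor witnessing (T1) for $e$. If she passes, he moves to any successor. Along a thread the rank never increases, and it drops at each strict arc. So Refuter wins.

Conversely, take the reachable states of a winning strategy as nodes. Label each with the command played there, and draw an edge for each answer of Prover. Let $\rho(u,x)$ be the supremum of the number of strict arcs on a thread that starts at $x$ in the first round of a play from $u$. If it were infinite, some thread would repeat a cell with a strict arc in between. Prover could reach that node and repeat the cycle forever, and would win. So $\rho$ is finite.

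An arc in $W$ is output after every answer, so it satisfies (T2). Any other arc is output as strict when Prover picks it, so it satisfies (T1). Restrict to a bottom strongly connected component, which keeps all successors of its nodes. A node of the component that minimizes $\rho(\cdot,z)$ cannot carry the arc $z\Rightarrow z$, so it is a head node. Forgetting $z$ gives a trap.
\end{proof}

\paragraph{Solving the game.}
A non-deterministic B\"uchi automaton with $O(n)$ states can read the outputs and guess a thread with infinitely many strict arcs~\cite{LJB01}. It has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities~\cite{Pit07}. The product with our game is a parity game of size $|\Gamma|\cdot2^{O(n^2)}$.

A parity game of size $N$ with $d$ priorities can be solved in time $N^{O(d)}$, with positional winning strategies~\cite{Zie98}. Such a strategy for Refuter has one state for each pair of a location and an automaton state. Lemma~\ref{lem:game} and Theorem~\ref{thm:main} now give the upper bounds in Theorem~\ref{thm:exp}.

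\subsection{The Lower Bound}

Acceptance by polynomial-space alternating Turing machines is EXPTIME-complete~\cite{CKS81}. By adding a clock, we may assume that all computations are finite. We keep the state and head position in a control location, and the tape in bits $\beta_1,\dots,\beta_m$. This gives a program of polynomial size, started at a location $q_{\mathrm{in}}$ with all bits zero, with three kinds of locations.
\begin{itemize}
\item An existential location has outgoing instructions, each an assignment $\beta_i:=c$ or a test $\beta_i=c$. A configuration there is accepting if some enabled instruction leads to an accepting configuration.
\item A universal location $q$ has successors $q^0,q^1$, and both must be accepting.
\item At the final location $q_{\mathrm{acc}}$, every configuration is accepting.
\end{itemize}

\paragraph{The rule.}
The variants are $g,g_0,g_1$ and $x_{i,c}$ for $i\le m$ and $c\in\{0,1\}$. The inequality $x_{i,c}>g$ will permit the test $\beta_i=c$. Every command has the default arcs $g\to g$, $x_{i,c}\to x_{i,c}$ and $x_{i,c}\to g$ for all $i,c$, with the following changes.
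\begin{itemize}
\item The command for $\beta_i:=c$ drops the arcs into $x_{i,0}$ and $x_{i,1}$, and adds $g\to x_{i,1-c}$.
\item The command for the test $\beta_i=c$ makes $x_{i,c}\to g$ strict.
\item A universal location $q$ has one command, $\mathit{fork}$, which leads to a new location $\hat q$ and adds $g\to g_0$ and $g\to g_1$. For $j\in\{0,1\}$, a command $\mathit{pick}_j$ leads from $\hat q$ to $q^j$ and adds $g_j\Rightarrow g$.
\item The only head command leads from $q_{\mathrm{acc}}$ to $q_{\mathrm{in}}$. It makes the changes for $\beta_i:=0$ for all $i$ at once.
\end{itemize}
The next lemma completes the proof of Theorem~\ref{thm:exp}.

\begin{lemma}
The program accepts iff this rule is not $\N$-sound.
\end{lemma}

\begin{proof}
If the program accepts, follow an accepting strategy, resolve universal choices by a fair coin, and restart at $q_{\mathrm{acc}}$. Let $g=1$ throughout. Let $x_{i,c}=2$ when $\beta_i=c$, and $x_{i,c}=1$ otherwise. Let $g_j=2$ just after a $\mathit{fork}$ whose coin selects $j$, and $g_j=0$ otherwise. All arcs satisfy \eqref{eq:arc} with $\epsilon=1$, and every run diverges.

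Conversely, an unsound rule has a trap. Take the chain and the values $X(u,\cdot)$ of Lemma~\ref{lem:chain}. By the arc $g\to g$, the successors of a node minimizing $g$ also minimize $g$. So $g$ has a constant value $\gamma$. The arcs into $g$ give $X(u,x_{i,c})\ge\gamma$ at all nodes. Consequently, if an arc into $x_{i,c}$ starts from the value $\gamma$, then $x_{i,c}$ equals $\gamma$ at every successor.

Say that $u$ \emph{represents} $(q,\beta)$ if $\src(a(u))=q$ and $X(u,x_{i,1-\beta_i})=\gamma$ for all $i$. The successors of a head node represent the initial configuration. Let $u$ represent $(q,\beta)$.

If $q$ is existential, the instruction $a(u)$ is enabled, because a test $\beta_i=c$ requires $X(u,x_{i,c})\ge\gamma+1$. All successors of $u$ represent the resulting configuration.

If $q$ is universal, all successors represent $(\hat q,\beta)$. They cannot all carry the same $\mathit{pick}_j$, since they would then all have $g_j\ge\gamma+1$, violating $g\to g_j$. So both $(q^0,\beta)$ and $(q^1,\beta)$ are represented.

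All computations are finite. By induction on the length of the longest remaining computation, every reachable represented configuration is accepting. This includes the initial one.
\end{proof}

\subsection{Rules with Strict Descent}

Suppose all arcs of $\Gamma$ are strict. A \emph{descent execution} is real-valued, satisfies (Z2) on every arc, and has $X_t\ge0$ whenever $a_t\in H$. These are the premises of the DSM rule, stated for several variants.

Draw an edge from a command $a$ to a command $a'$ when $\tgt(a)=\src(a')$. A \emph{head component} is a strongly connected component that contains an edge and a head command. It is a graph over $\Gamma$.

\begin{proposition}\label{prop:dsm}
If all arcs of $\Gamma$ are strict, the following are equivalent and decidable in polynomial time:
\begin{enumerate}
\item[(i)] every descent execution diverges with probability~0;
\item[(ii)] $\Gamma$ has no trap;
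\item[(iii)] every head component has a non-empty closed set of cells.
\end{enumerate}
\end{proposition}

\begin{proof}
The execution of Lemma~\ref{lem:chain} is bounded, so here it is a descent execution. Thus (i) implies (ii). If a head component has no non-empty closed set, deleting removable cells exhausts it, and the order of deletion gives a trap. Thus (ii) implies (iii). This deletion never removes a member of a closed set, so it also decides (iii) in polynomial time.

Assume (iii). A diverging run stays in one head component from some time $s$ on. By strong connectivity, every command of the component occurs in a cell of its closed set. So we can start a token at time $s$, with $u_t=a_t$. The process $X_t(x_t)+\epsilon t$, stopped at the first inactive time, is a supermartingale with bounded differences. By (M4), $X_t(x_t)\to-\infty$ a.s.\ on the event that the token stays active. Then only finitely many head commands occur. A union over $s$ and the components gives (i).
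\end{proof}

Thus, within each head component, a sound rule of this kind amounts to a single descent supermartingale, selected from the variants using finite memory.

\section{Real-Valued Variants}

Steps 2 and 4 of the proof of Theorem~\ref{thm:main} use the gaps between integers. Without them, no decidable criterion exists.

\begin{theorem}\label{thm:real}
$\R_+$-soundness is undecidable. This holds even for $\Z$-sound rules with one location and one head command, in which only the head command has strict arcs.
\end{theorem}

A probabilistic automaton $\mathcal A$ has a finite state set $S$, an initial state $p_0$, accepting states $F$, and a rational stochastic matrix $M_\sigma$ for each letter $\sigma$. Let $\mathrm{rej}(w)$ be the probability of ending outside $F$ after reading the finite word $w$. The automaton has \emph{value~1} if $\inf_w\mathrm{rej}(w)=0$. This property is undecidable~\cite{GO10}. The subset construction decides whether some word has $\mathrm{rej}(w)=0$. So the property stays undecidable for automata with $\mathrm{rej}(w)>0$ for all $w$, and we consider only those.

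\paragraph{The rule $\Gamma_{\mathcal A}$.}
Let $d$ be a common denominator of the transition probabilities. Choose $\delta(p,\sigma,j)\in S$ for $j\in\Z_d$ so that $\delta(p,\sigma,j)$ has distribution $M_\sigma(p,\cdot)$ when $j$ is uniform. The variants are the pairs $(p,j)\in S\times\Z_d$.
\begin{itemize}
\item For each letter $\sigma$ and each $i\in\Z_d$, a command $(\sigma,i)$ has the weak arcs $(p,j)\to(\delta(p,\sigma,i+j),j')$ for all $p,j,j'$.
\item The head command $\#$ has an arc from each $(p,j)$ to each $(p_0,j')$. It is strict iff $p\notin F$.
\end{itemize}

\begin{lemma}\label{lem:sum}
In an $\R_+$-execution of $\Gamma_{\mathcal A}$, let $R_t=\mathrm{rej}(w)$ if $a_t=\#$, where $w$ is the word read since the previous $\#$ or the start. Let $R_t=0$ otherwise. Then $\sum_tR_t<\infty$ a.s.
\end{lemma}

\begin{proof}
Let $\pi_0$ be the point mass at $p_0$. Put $\pi_{t+1}=\pi_tM_\sigma$ if $a_t=(\sigma,i)$, and $\pi_{t+1}=\pi_0$ if $a_t=\#$. Note that $\pi_{t+1}$ is $\F_t$-measurable. Define
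\[
\bar X_t(p)=\frac1d\sum_{j}X_t(p,j),\qquad Z_t=\sum_p\pi_t(p)\bar X_t(p).
\]
Averaging \eqref{eq:arc} over $j$ and $j'$ gives
\[
\bar X_t(p)\ge
\begin{cases}
\sum_{p'}M_\sigma(p,p')\,\EE[\bar X_{t+1}(p')\mid\F_t]&\text{if }a_t=(\sigma,i),\\[2pt]
\EE[\bar X_{t+1}(p_0)\mid\F_t]+\epsilon\,\mathbf 1_{p\notin F}&\text{if }a_t=\#.
\end{cases}
\]
Hence $\EE[Z_{t+1}\mid\F_t]\le Z_t-\epsilon R_t$ on $\{t<T\}$. Since $Z_t\ge0$, we get $\EE[\sum_tR_t\mid\F_0]\le Z_0/\epsilon<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
First, $\Gamma_{\mathcal A}$ is $\Z$-sound. Otherwise it has a trap. Fix a path of positive length from a head node to a head node, with no head node in between, and let $w$ be its word. The chain of Lemma~\ref{lem:chain} a.s.\ traverses this path infinitely often. As $\mathrm{rej}(w)>0$, this contradicts Lemma~\ref{lem:sum}.

It remains to show that $\Gamma_{\mathcal A}$ is $\R_+$-sound iff $\mathcal A$ does not have value~1. If $\inf_w\mathrm{rej}(w)>0$, then Lemma~\ref{lem:sum} shows that $\#$ occurs finitely often a.s.

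Suppose $\mathcal A$ has value~1. Choose words $w_k$ with $\mathrm{rej}(w_k)\le2^{-k}$ for $k\ge1$, and write $c_0c_1\cdots=\#w_1\#w_2\#\cdots$. Run $\mathcal A$ on this sequence, resetting it to $p_0$ at each $\#$. Let $f_t(p)$ be the expected number of resets from states outside $F$ at times $\ge t$, starting in $p$ at time $t$. Then $0\le f_t(p)\le1+\sum_k2^{-k}=2$, and
\[
f_t(p)=
\begin{cases}
\sum_{p'}M_{c_t}(p,p')f_{t+1}(p')&\text{if }c_t\ne\#,\\
\mathbf 1_{p\notin F}+f_{t+1}(p_0)&\text{if }c_t=\#.
\end{cases}
\]
Let $i_0,i_1,\dots$ be independent and uniform on $\Z_d$, let $\F_t$ be generated by $i_0,\dots,i_t$, and let $T=\infty$. Define
\[
\begin{array}{lll}
a_t=(c_t,i_t),&X_t(p,j)=f_{t+1}(\delta(p,c_t,i_t+j))&\text{if }c_t\ne\#,\\[2pt]
a_t=\#,&X_t(p,j)=f_t(p)&\text{if }c_t=\#.
\end{array}
\]
For all $p',j'$ we have $\EE[X_{t+1}(p',j')\mid\F_t]=f_{t+1}(p')$. So every arc satisfies \eqref{eq:arc} with equality, for $\epsilon=1$. Every run diverges.
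\end{proof}

The diverging execution takes values in $[0,2]$, so the theorem also holds if variants are required to be bounded. The words $w_k$ can be found by search. With $t\mapsto c_t$ as a computable operation, the execution comes from two nested loops that increment $t$ and resample $i$, where the inner loop exits at each $\#$.

\begin{example}
Let $\mathcal A$ have one letter, which moves a rejecting initial state to an accepting sink with probability $1/2$ and otherwise leaves it in place. The word of length $k$ is rejected with probability $2^{-k}$. So $\Gamma_{\mathcal A}$, with four variants and three commands, is $\Z$-sound and not $\R_+$-sound. Theorem~\ref{thm:main} therefore validates rules that cannot be justified by any argument valid for all non-negative real variants.
\end{example}

\section{Related Works}

\paragraph{Supermartingale-based approaches.}
Ranking supermartingales~\cite{CS13} have modular~\cite{FH15,HFCG19} and lexicographic~\cite{ACN18} forms. Several works weaken their non-negativity requirement~\cite{CGNZZ21,TZWL24,TQZ26}. These works establish particular rules, or sufficient conditions for soundness. Our criterion is necessary and sufficient, and takes the rule as input. Their weak non-negativity conditions differ from ours, and we do not claim to subsume them.

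\paragraph{Comparison with \cite{HFCG19}.}
The modular format \eqref{eq:modular}, condition (Z2), and the concentration argument in Proposition~\ref{prop:dsm} come from Huang et al. Their rule has one variant. Example~\ref{ex:max} shows that their strengthening does not by itself transfer classical rules with several variants, and Proposition~\ref{prop:dsm} determines when it does.

\paragraph{Proof-rule-based approaches.}
Condition (Z4) follows the progress condition of McIver et al.~\cite{MMKK18}. Complete rules are known for a.s.\ termination~\cite{MS25} and for $\omega$-regular properties of countable Markov chains~\cite{AGIR26}. Those results show that a suitable certificate exists for every correct program. Ours decide whether given inequalities between given variants are enough to prove termination.

\paragraph{Automata-based approaches.}
Arcs and threads are due to Lee, Jones and Ben-Amram~\cite{LJB01}, who showed that the non-probabilistic problem is PSPACE-complete. Choosing a thread without seeing future coins is the issue behind good-for-MDPs automata~\cite{HPSSTW20}. Schewe, Tang and Zhanabekova~\cite{STZ22} decide that property in EXPTIME, and their search for a finite Markov chain is close to our search for a trap. Their property is defined over finite MDPs. The main content of Theorem~\ref{thm:main} is that finite chains suffice for arbitrary processes with unbounded integer variants. Passing to the transitions taken infinitely often is the usual end-component idea~\cite{dA97}. Concatenating words with summable errors is familiar from probabilistic B\"uchi automata~\cite{BBG08}.

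\section{Conclusion}

We characterized the modular size-change rules that are sound in expectation for integer variants. Every unsound rule has a finite-state counterexample, and soundness is EXPTIME-complete. For non-negative real variants the question is undecidable. The results are theoretical, and we have not implemented the procedure.

Our theorems do not cover rules that \emph{require} some inequalities to hold pathwise, or that bound only some variants at the loop head. They also exclude FHV-style steps with zero drift at negative values. For such steps, the counterexample of Huang et al.\ shows that traps are not sufficient witnesses, and we do not know whether soundness is decidable.

\end{document}
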